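\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Optimal Variance--Compression Trade-off in\\Compressive Periodogram Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A periodogram with $N$ uncorrelated bins can be reconstructed from $M$ out of $N$ cosets when these cosets form a circular sparse ruler. Ariananda, Romero, and Leus computed the white-noise variance of the reconstruction for a given coset pattern and left its minimization open. We solve this design problem asymptotically. For every large $N$ and every $M$ from $(1+\delta)\sqrt N$ to $N$, where $\delta=\exp(-c_0\sqrt{\log N})$, the smallest normalized variance lies between $N\Phi(M^2/N)$ and $(1+\delta)N\Phi(M^2/N)$. Here, $\Phi$ is the piecewise linear interpolation of $1/x$ at the positive integers. Recent results on difference bases give this asymptotic value when $M^2/N$ is just above an integer or tends to infinity, and leave a gap of up to a factor of two elsewhere. We close the gap by showing that any prescribed histogram of lag multiplicities is approximately realized by a coset pattern whose size meets the counting bound. Under strong compression, one pattern is asymptotically optimal, in bin-averaged variance, for all Gaussian spectra with a bounded coefficient of variation.
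\end{abstract}

\section{Introduction}

Second-order statistics can be recovered from far fewer samples than the signal that carries them. This fact is used both in sparse antenna arrays and in sub-Nyquist power spectrum estimation~\cite{TSP12},~\cite{Limits}. Since discarding samples increases the estimation variance, a designer needs to know how small the variance can be made at a given compression rate.

This paper addresses that question for the compressive averaged periodogram (CAP) of Ariananda, Romero, and Leus~\cite{ARL}, in which the angular or frequency band is split into $N$ uncorrelated bins and $M$ out of $N$ cosets are sampled. By~\cite[Th.~1]{ARL}, reconstruction is possible exactly when every lag modulo $N$ is a difference of two active coset indices. By~\cite[Th.~3]{ARL}, the white-noise variance is then proportional to the sum of the reciprocals of the lag multiplicities. Two design problems are raised there and left unsolved, namely to minimize this variance for a given $M$, and to minimize $M$ for a given variance. The selection of multi-coset patterns by their mean square error is also considered in~\cite{MSE}.

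The best conceivable pattern has lag multiplicities that are as equal as possible. Difference sets~\cite{Singer} and almost difference sets~\cite{ADS} have this property, but they are known only for special pairs $(N,M)$. For general $N$, the available results concern the smallest multiplicity. Banakh and Gavrylkiv~\cite{BG} cover all lags with fewer than $2\sqrt{N/3}$ marks for large $N$, and Kravitz~\cite[Sec.~6]{Kravitz} shows that random patterns are asymptotically optimal once $M^2/N$ is much larger than $\log N$. The closest work is that of Li, Li, and Luo~\cite[Th.~1.1]{LLL}. They prove that, uniformly for integers $1\le g\le N$, every lag can be covered at least $g$ times with $\sqrt{gN}(1+O(e^{-c\sqrt{\log N}}))$ marks. This settles the variance problem asymptotically when $\lambda=M^2/N$ is just above an integer or tends to infinity. For other values of $\lambda$, the variance that it guarantees exceeds the counting lower bound by a factor that approaches two as $\lambda$ increases to $2$.

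Unlike~\cite{BG} and~\cite{LLL}, we control the whole histogram of the multiplicities. For $\lambda=3/2$, for instance, an optimal pattern has to cover about half of the lags once and the other half twice, so that it is not enough to prescribe the minimum. Unlike the constructions in~\cite{Singer} and~\cite{ADS}, ours places no arithmetic condition on $N$ or $M$. Our contributions are the following.
\begin{itemize}
\item We show that every histogram of bounded (or slowly growing) multiplicities is approximately attained, for all large $N$, with asymptotically the number of marks that counting requires (Theorem~\ref{th:hist}).
\item We determine the minimum variance for a given compression rate, and the minimum compression rate for a given variance, up to a relative error $e^{-c_0\sqrt{\log N}}$ (Theorem~\ref{th:main} and Corollary~\ref{cor:inverse}). The error has the same form as in~\cite{LLL}, but $\lambda$ need not be near an integer.
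\item We show that, for $M=o(N)$, the same patterns remain asymptotically optimal for colored Gaussian signals whose spectra have a bounded coefficient of variation.
\end{itemize}
The main new tool is a construction in an auxiliary group (Proposition~\ref{pr:seed}). To move its output to a prescribed modulus and to cover the last missing lags, we adapt the method of~\cite[Sec.~2]{LLL}.

Section~\ref{sec:model} gives the model and states the problem. The patterns are designed in Section~\ref{sec:design} and their variance is analyzed in Section~\ref{sec:perf}. Section~\ref{sec:num} compares the bounds numerically and Section~\ref{sec:concl} concludes. The proofs are collected in the appendices.

{\it Notation:} $\Z_N$ is the group of integers modulo $N$, $\F_p$ is the field with $p$ elements, and $j=\sqrt{-1}$. An interval of indices consists of its integer points. Sums and differences of sets are taken elementwise. Logarithms are natural unless a base is shown, and all constants implied by $O(\cdot)$ are absolute.

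\section{System Model}\label{sec:model}
\subsection{Model Description}

We use the model of~\cite{ARL}. At each time index or sensor $t=1,\dots,\tau$, there are $\tilde N=LN$ uniform grid points, which are split into $N$ cosets according to their index modulo $N$. Fix $\vartheta\in[0,1/N)$ and let $X_{t,i}$ be the spectrum of the $t$-th observation at $\vartheta+i/N$. The spectrum of coset $n$ at $\vartheta$, divided by $\sqrt L$, is
\begin{equation}
y_{t,n}=\frac{1}{N\sqrt L}\sum_{i=0}^{N-1}X_{t,i}\,e^{j2\pi ni/N},\quad n\in\Z_N .
\end{equation}

\begin{assumption}\label{as:gauss}
The $X_{t,i}$ are independent zero-mean circular complex Gaussian variables with $E[|X_{t,i}|^2]=\tilde NP_i>0$.
\end{assumption}

White noise of variance $\sigma^2$ corresponds to $P_i=\sigma^2$ for all $i$. For a general spectrum, we denote the mean level and the squared coefficient of variation by
\begin{equation}
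\bar P=\frac1N\sum_{i=0}^{N-1}P_i,\qquad
\kappa=\frac{1}{N\bar P^2}\sum_{i=0}^{N-1}(P_i-\bar P)^2 .
\end{equation}
The coset correlation matrix is circulant, because $E[y_{t,n}y_{t,n'}^*]=\rho(n-n')$ with $\rho(d)=\frac1N\sum_iP_ie^{j2\pi di/N}$.

Only the cosets in a pattern $\cM\subseteq\Z_N$ with $M$ marks are observed. Let $\cM_d=\{a\in\cM:a+d\in\cM\}$, and call $\gamma(d)=|\cM_d|$ the multiplicity of lag $d$. The pattern is a {\it circular sparse ruler} if $\gamma(d)\ge1$ for all $d$. In that case, the least-squares reconstruction of~\cite{ARL} reads
\begin{align}
\hat\rho(d)&=\frac{1}{\tau\gamma(d)}\sum_{t=1}^{\tau}\sum_{a\in\cM_d}y_{t,a+d}\,y_{t,a}^*,\label{eq:rhohat}\\
\hat P_i&=\sum_{d\in\Z_N}\hat\rho(d)\,e^{-j2\pi di/N},\label{eq:cap}
\end{align}
and the CAP $\hat P_i$ is an unbiased estimate of $P_i$.

\subsection{Problem Statement}

For white noise,~\cite[Th.~3]{ARL} states that
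\begin{equation}
\text{Var}[\hat P_i]=\frac{\sigma^4}{\tau}S(\cM),\qquad
S(\cM)=\sum_{d\in\Z_N}\frac1{\gamma(d)} .\label{eq:S}
\end{equation}
For other spectra, we measure the performance by the bin-averaged variance $\cV(\cM)=\frac1N\sum_i\text{Var}[\hat P_i]$.

{\it Problem Statement: Given $N$ and $M$, determine the smallest value of $S(\cM)$, and more generally of $\cV(\cM)$, over all circular sparse rulers with $M$ marks.}

\section{Coset Pattern Design}\label{sec:design}
\subsection{Patterns with a Prescribed Histogram}

Our construction passes through groups other than $\Z_N$, so we introduce the relevant quantities in general.

\begin{definition}
For a subset $\cA$ of a finite abelian group $G$, let $\gamma_\cA(d)$ be the number of pairs $(a,a')\in\cA^2$ with $a-a'=d$. Put
\begin{gather*}
T_\ell(\cA)=\frac{|\{d\in G:\gamma_\cA(d)\ge\ell\}|}{|G|},\quad \ell=1,2,\dots,\\
\lambda(\cA)=\frac{|\cA|^2}{|G|},\qquad
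\mu(\cA)=\max_{d\ne0}\frac{\gamma_\cA(d)}{|\cA|},
\end{gather*}
where the last quantity is used only for nonempty $\cA$.
\end{definition}

Counting all pairs gives
\begin{equation}
\sum_{\ell\ge1}T_\ell(\cA)=\lambda(\cA).\label{eq:count}
\end{equation}
For a probability distribution $\pi$ on the nonnegative integers, write $\pi_{\ge\ell}=\sum_{i\ge\ell}\pi_i$ for its tails and $\bar\pi=\sum_{\ell\ge1}\pi_{\ge\ell}$ for its mean. The next theorem, proved in Appendix~\ref{ap:hist}, says that~\eqref{eq:count} is asymptotically the only constraint on a histogram of bounded multiplicities.

\begin{theorem}\label{th:hist}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently large $N$, with $\eta=\exp(-c_1\sqrt{\log N})$. Let $0\le g\le J\le1/\eta$ be integers and let $\pi$ be any probability distribution on $\{g,\dots,J\}$. Then there is a pattern $\cM\subseteq\Z_N$ such that
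\begin{enumerate}
\item[(i)] $\gamma_\cM(d)\ge g$ for every $d\in\Z_N$;
\item[(ii)] $\sum_{\ell\ge1}|T_\ell(\cM)-\pi_{\ge\ell}|\le\eta^3$, and hence $|\lambda(\cM)-\bar\pi|\le\eta^3$;
\item[(iii)] $\gamma_\cM(d)\le\eta^3\sqrt N$ for every $d\ne0$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\pi$ is a point mass, (i) and (ii) follow from~\cite[Th.~1.1]{LLL}. The variance problem needs distributions on two consecutive integers, and colored signals also need (iii).
\end{remark}

The proof rests on the two propositions below. In both, $\eps>0$ is smaller than a suitable absolute constant.

\subsection{Construction in an Auxiliary Group}

Any histogram is easy to obtain from the differences between two {\it different} lists of marks. We take an interval of length $s$ as the first list and suitably repeated multiples of $s$ as the second. The difficulty is that a pattern is a single set, in which every mark has to play both roles. We therefore attach extra coordinates to each mark. For almost every lag, these coordinates force one of the two marks to act as a member of the first list and the other as a member of the second, without changing the number of representations. This leads to the following result, which is proved in Appendix~\ref{ap:seed}.

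\begin{proposition}\label{pr:seed}
Let $1\le J\le1/\eps$ and let $\pi$ be a probability distribution on $\{0,\dots,J\}$ with $\pi_0<1$. There are a product $G$ of six cyclic groups, with $\log|G|=O(\log^2(1/\eps))$, and a set $\cA\subseteq G$ such that, for all $\ell\ge1$,
\begin{equation*}
T_\ell(\cA)\ge(1-\eps)\pi_{\ge\ell},\quad
\lambda(\cA)\le\bar\pi+J\eps,\quad \mu(\cA)\le\eps .
\end{equation*}
\end{proposition}

Linear constraints over finite fields are also used, in a different way, in the hyperplane lifting of~\cite[Sec.~3]{LLL}, which takes place in groups of growing rank. The bounded rank and the small order of $G$ are what give the error term in Theorem~\ref{th:hist}.

\subsection{Change of Modulus}

It is shown in~\cite[Sec.~2]{LLL} that a number system whose digits come from a Singer set tolerates a small change of modulus. We use the same digit sets. However, we put the given pattern in the most significant position, and we keep track of all the tails $T_\ell$ and of $\mu$. Appendix~\ref{ap:mod} contains a complete proof of this version.

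\begin{proposition}\label{pr:mod}
There is an integer $V=V(\eps)$, with $\log V=O(\log^2(1/\eps))$, that has the following property. For every finite abelian group $H$, every nonempty $\cA\subseteq\Z_m\times H$, and every $N\ge(mV)^8$, there is a set $\cA'\subseteq\Z_N\times H$ with
\begin{gather*}
T_\ell(\cA')\ge(1-3\eps)T_\ell(\cA)\quad\text{for all }\ell\ge1,\\
\lambda(\cA')\le(1+3\eps)\lambda(\cA),\quad
\mu(\cA')\le2\max\{\eps,\mu(\cA)\}.
\end{gather*}
If $H$ is trivial, then for each $\ell$ we have $\gamma_{\cA'}\ge\ell$ on a union of at most $N^{1/8}$ disjoint arcs of $\Z_N$ whose total length is at least $(1-3\eps)T_\ell(\cA)N$.
\end{proposition}

\section{Performance Analysis}\label{sec:perf}
\subsection{Variance for a Given Pattern}

For a circular sparse ruler, let
\begin{equation}
Q(\cM)=\frac{\max_{d\ne0}\gamma(d)}{\min_d\gamma(d)} .
\end{equation}
Standard Gaussian moment and Cram\'er--Rao calculations, given in Appendix~\ref{ap:var}, show that $S(\cM)$ is relevant beyond white noise and beyond least squares.

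\begin{proposition}\label{pr:var}
Under Assumption~\ref{as:gauss}, every circular sparse ruler satisfies
\begin{equation}
S(\cM)\le\frac{\tau\cV(\cM)}{\bar P^2}\le S(\cM)+\kappa\,Q(\cM)^2 .\label{eq:colored}
\end{equation}
Moreover, any function of $\{y_{t,n}:1\le t\le\tau,\ n\in\cM\}$ that is unbiased for $P_i$ under all spectra has variance at least $\sigma^4S(\cM)/\tau$ under white noise.
\end{proposition}

\subsection{Minimum Variance for a Given Compression Rate}

For $\lambda\ge1$, define
\begin{equation}
\Phi(\lambda)=\frac{2g+1-\lambda}{g(g+1)},\qquad g=\lfloor\lambda\rfloor .\label{eq:Phi}
\end{equation}
This function is continuous and strictly decreasing. It equals $1/\lambda$ at the integers and is linear between them, so that $\Phi(\lambda)\ge1/\lambda$. We can now state our main result, whose proof is given in Appendix~\ref{ap:main}.

\begin{theorem}\label{th:main}
There are absolute constants $c_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, $\delta=\exp(-c_0\sqrt{\log N})$, $(1+\delta)\sqrt N\le M\le N$, and $\lambda=M^2/N$.

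(a) Every circular sparse ruler $\cM$ with $M$ marks satisfies, for every spectrum,
\begin{equation}
\frac{\tau\cV(\cM)}{\bar P^2}\ge S(\cM)\ge N\Phi(\lambda).\label{eq:lower}
\end{equation}

(b) There is a circular sparse ruler $\cM^\star$ with exactly $M$ marks, depending only on $N$ and $M$, such that
\begin{equation}
S(\cM^\star)\le(1+\delta)N\Phi(\lambda)\label{eq:upperS}
\end{equation}
and, for every spectrum and every $\tau$,
\begin{equation}
\frac{\tau\cV(\cM^\star)}{\bar P^2}\le
\left[1+\delta+\kappa\left(\delta+\frac{2M^2}{N^2}\right)\right]N\Phi(\lambda).\label{eq:upperV}
\end{equation}
\end{theorem}

Part (a) is elementary, and the content of the theorem is that it can be matched. The minimum white-noise variance is therefore $(1+O(\delta))\sigma^4N\Phi(M^2/N)/\tau$. By Proposition~\ref{pr:var}, this remains the minimum if we also optimize over unbiased estimators. If $M=o(N)$, the single pattern $\cM^\star$ asymptotically minimizes $\cV$ for all spectra with bounded $\kappa$, so that knowing the spectrum does not help in choosing the cosets.

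\begin{remark}
No circular sparse ruler has fewer than $\sqrt N$ marks, by~\eqref{eq:count}. Hence Theorem~\ref{th:main} covers all feasible $M$ outside a window of relative width $\delta$ above $\sqrt N$.
\end{remark}

\subsection{Minimum Compression Rate for a Given Variance}

The second design problem of~\cite{ARL} is answered by inverting $\Phi$. The proof is also in Appendix~\ref{ap:main}.

\begin{corollary}\label{cor:inverse}
Let $N\ge N_0$ and $1/N\le\nu\le1$. The smallest number $M_\nu$ of marks of a circular sparse ruler whose white-noise variance is at most $\nu N\sigma^4/\tau$ satisfies
\begin{equation*}
\sqrt{N\Phi^{-1}(\nu)}\le M_\nu\le\left\lceil(1+\delta)\sqrt{N\Phi^{-1}(\nu)}\right\rceil .
\end{equation*}
\end{corollary}

\section{Numerical Comparison}\label{sec:num}

Let $N\to\infty$ with $M^2/N\to\lambda$, where $\lambda>1$ is not an integer. Table~\ref{tab:cmp} evaluates three expressions for $\min S(\cM)/N$. The first is the lower bound $1/\lambda$, which would correspond to equal multiplicities. The second is the true limit $\Phi(\lambda)$. The third is the upper bound $1/\lfloor\lambda\rfloor$, which is guaranteed by adding arbitrary marks to a pattern of~\cite{LLL}. The ratio of the third to the second approaches $2$ as $\lambda$ increases to $2$. The ratio of the second to the first is the price of integer multiplicities, and its maximum is $9/8$, at $\lambda=3/2$.

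\begin{table}[ht]
\caption{Asymptotic bounds on $\min S(\cM)/N$.}
\label{tab:cmp}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$\lambda$ & $1/\lambda$ & Theorem~\ref{th:main} & Guarantee from~\cite{LLL}\\ \hline
1.25 & 0.800 & 0.875 & 1.000\\ \hline
1.50 & 0.667 & 0.750 & 1.000\\ \hline
1.90 & 0.526 & 0.550 & 1.000\\ \hline
2.50 & 0.400 & 0.417 & 0.500\\ \hline
3.50 & 0.286 & 0.292 & 0.333\\ \hline
\end{tabular}
\end{table}

\section{Conclusion and Future Work}\label{sec:concl}

We determined the asymptotically optimal trade-off between variance and compression for the CAP. It is described by the piecewise linear function $\Phi$, and it is attained by patterns in which almost all multiplicities take two consecutive values. These patterns come from a construction that realizes arbitrary histograms of bounded multiplicities.

The results are asymptotic. The threshold $N_0$ that comes out of the proof is very large, and we make no claim about practical block lengths. Nor do we improve the error term of~\cite{LLL} at integer $\lambda$. It would be of interest to replace $\delta$ by a negative power of $N$, and to find the optimal patterns for colored signals when $M/N$ does not tend to zero.

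\appendices

\section{Proof of Proposition~\ref{pr:seed}}\label{ap:seed}

We start with a lemma by which two marks exchange values $m$ and $m'$, up to offsets that depend only on the lag. It uses the classical fact that a nonzero difference of two points of a parabola determines both points~\cite{ET}. The offsets act like the additive masks of two-party computation.

For an odd prime $p$, $m\in\F_p$, and $u=(\alpha,\beta,\omega)\in\F_p^3$, put $\zeta=\omega-m$ and
\begin{equation*}
\psi_p(m,u)=(\alpha,\ \alpha^2,\ \omega+m,\ \beta,\ \alpha\beta+\zeta,\ \alpha^2\beta+2\alpha\zeta).
\end{equation*}
This map is injective, since its value determines $\alpha$, $\beta$, and $\omega\pm m$.

\begin{lemma}\label{le:exchange}
For $h=(h_1,\dots,h_6)\in\F_p^6$, consider the equation
\begin{equation}
\psi_p(m,u)-\psi_p(m',u')=h.\label{eq:ex}
\end{equation}

(a) If $h_1\ne0$, then for each $(m,m')$ there is exactly one solution $(u,u')$. It satisfies $\omega=m'+c(h)$ and $\omega'=m+c'(h)$, where $c(h)$ and $c'(h)$ depend only on $h$. If $h$ is uniformly distributed subject to $h_1\ne0$, then each of $c(h)$ and $c'(h)$ is uniform on $\F_p$.

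(b) If $(h_1,h_4,h_5,h_6)\ne0$, then $\alpha$ takes at most two values over all solutions $(m,u,m',u')$. Otherwise, every solution has $\alpha=\alpha'$, $\beta=\beta'$, and $\omega-m=\omega'-m'$.
\end{lemma}

{\it Proof:} Combining the last three coordinates of~\eqref{eq:ex} eliminates $\beta$ and $\beta'$ and gives
\begin{equation}
h_6-(\alpha+\alpha')h_5+\alpha\alpha'h_4=(\alpha-\alpha')(\zeta+\zeta').\label{eq:elim}
\end{equation}
In the presence of the fourth and fifth coordinate equations,~\eqref{eq:elim} is equivalent to the sixth.

Let $h_1\ne0$. The first two coordinates give $\alpha-\alpha'=h_1$ and $\alpha+\alpha'=h_2/h_1$, which fixes $\alpha$ and $\alpha'$. Then~\eqref{eq:elim} reads $\omega+\omega'=m+m'+\theta$, where $\theta$ is a function of $h$ that does not involve $h_3$. The third coordinate reads $\omega-\omega'=m'-m+h_3$. Therefore,
\begin{equation*}
\omega=m'+\frac{\theta+h_3}{2},\qquad \omega'=m+\frac{\theta-h_3}{2},
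\end{equation*}
and both offsets are uniform because $h_3$ is. The fourth and fifth coordinates now form a linear system in $(\beta,\beta')$ with determinant $h_1\neq0$. This proves (a), and also (b) for $h_1\ne0$.

If $h_1=0$, then $\alpha=\alpha'$ and~\eqref{eq:elim} becomes $h_4\alpha^2-2h_5\alpha+h_6=0$. This has at most two roots unless $h_4=h_5=h_6=0$. In the latter case, the fourth and fifth coordinates give $\beta=\beta'$ and $\zeta=\zeta'$. $\square$

\subsection{Two Lists}

Let $k=\lceil1/\eps\rceil$ and $f_r=|\{\ell\ge1:r<k\pi_{\ge\ell}\}|$ for $0\le r<k$. Then $f_r\ge\ell$ for exactly $\lceil k\pi_{\ge\ell}\rceil$ values of $r$. Put $s=\sum_rf_r$ and $K=ks$. We have
\begin{equation}
1\le s\le kJ,\qquad s/k\le\bar\pi+J\eps,\qquad K\le4\eps^{-3}.\label{eq:sK}
\end{equation}
Define $F_0,F_1:[0,s)\to\Z_K$ as follows. Let $F_1(x)=x$, and let $F_0$ take the value $-rs$ exactly $f_r$ times for each $r$. Every $z\in[rs,(r+1)s)$ then has exactly $f_r$ representations $z=F_1(x)-F_0(x')$. Thus, for each $\ell\geq1$,
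\begin{equation}
\begin{gathered}
\text{at least $\pi_{\ge\ell}K$ elements of $\Z_K$ have $\ell$ or more}\\
\text{representations as $F_1(x)-F_0(x')$.}
\end{gathered}\label{eq:lists}
\end{equation}

\subsection{Definition of the Set}

Let $n=\lceil\log_2(2\eps^{-5})\rceil$. By the prime number theorem, there are distinct primes $p_0,\dots,p_{2n}$ in $[\eps^{-5},2\eps^{-5}]$, and all of them exceed $K$. Put
\begin{gather*}
H=\F_{p_0}^4\times\prod_{i=1}^{2n}\F_{p_i}^6,\qquad G=\Z_K\times H,\\
\Xi=[0,s)\times\F_{p_0}^2\times\prod_{i=1}^{2n}\F_{p_i}^3 .
\end{gather*}
By the Chinese remainder theorem, $G$ is a product of six cyclic groups. Also, $\log|G|=O(\log^2(1/\eps))$ and $|\Xi|^2=s^2|H|$.

Write $\xi\in\Xi$ as $(x,u_0,\dots,u_{2n})$, with $u_0=(\alpha_0,\beta_0)$ and $u_i=(\alpha_i,\beta_i,\omega_i)$ for $i\ge1$. Let $a_1,\dots,a_n\in\{0,1\}$ be the binary digits of the representative of $\alpha_0$ in $[0,p_0)$. Let $\bar\omega_i\in\Z_K$ be the representative of $\omega_i$ in $[0,p_i)$, reduced modulo $K$. Starting from $w_0=x$, define the following elements of $\Z_K$ for $l=1,\dots,n$:
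\begin{align}
m_{2l-1}&=F_{a_l}(x)-w_{l-1},\qquad m_{2l}=a_l\,\bar\omega_{2l-1},\label{eq:msg}\\
w_l&=w_{l-1}+a_lm_{2l-1}+(1-2a_l)\,\bar\omega_{2l}.\label{eq:state}
\end{align}
Observe that $m_i$ depends only on $x,u_0,\dots,u_{i-1}$. We regard $m_i$ as an element of $\F_{p_i}$ through its representative in $[0,K)$. Finally, let
\begin{align*}
\chi(x,u_0)&=(\alpha_0,\ \alpha_0^2,\ \beta_0,\ \alpha_0\beta_0+\alpha_0^2x)\in\F_{p_0}^4,\\
\phi(\xi)&=\big(w_n,\ \chi(x,u_0),\ (\psi_{p_i}(m_i,u_i))_{i=1}^{2n}\big)\in G,
\end{align*}
and $\cA=\phi(\Xi)$.

The value $\phi(\xi)$ determines $w_n$, $u_0$, and every $(m_i,u_i)$. Running~\eqref{eq:state} backwards then recovers $w_0=x$. Hence $\phi$ is injective, and $\lambda(\cA)=s^2/K=s/k\le\bar\pi+J\eps$.

\subsection{The Histogram}

Write $h\in H$ as $(h^{(0)},\dots,h^{(2n)})$. Call $h$ {\it good} if $h^{(i)}_1\ne0$ for all $i\ge0$ and if, for all $i\ge1$, the offsets $c(h^{(i)})$ and $c'(h^{(i)})$ have representatives in $[0,p_i-K]$. By Lemma~\ref{le:exchange}(a) and~\eqref{eq:sK}, the proportion of $h$ that are not good is at most
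\begin{equation*}
(2n+1)(2K+1)\eps^5=O(\eps^2\log(1/\eps)),
\end{equation*}
which is less than $\eps$.

Fix a good $h$, and mark with a prime all quantities that belong to a second element $\xi'\in\Xi$. We claim that, for each $(x,x')\in[0,s)^2$, exactly one choice of the other coordinates makes the $H$-component of $\phi(\xi)-\phi(\xi')$ equal to $h$. Indeed, the first two coordinates of $h^{(0)}$ determine $\alpha_0$ and $\alpha_0'$. These are distinct and do not depend on $(x,x')$. The other two coordinates then determine $\beta_0$ and $\beta_0'$. For $i=1,\dots,2n$ in turn, $m_i$ and $m_i'$ are already known, and Lemma~\ref{le:exchange}(a) supplies a unique pair $(u_i,u_i')$. This proves the claim.

Along these solutions, every quantity is a function of $(x,x')$. Write $\doteq$ for equality in $\Z_K$ up to an additive constant that depends only on $h$. Since $h$ is good, no reduction modulo $p_i$ takes place in $\omega_i=m_i'+c(h^{(i)})$ or in $\omega_i'=m_i+c'(h^{(i)})$. Consequently, $\bar\omega_i\doteq m_i'$ and $\bar\omega_i'\doteq m_i$. The digits $a_l$ and $a_l'$ depend only on $h$, so~\eqref{eq:msg} gives
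\begin{equation*}
\bar\omega_{2l}\doteq m_{2l}'=a_l'\,\bar\omega_{2l-1}'\doteq a_l'\,m_{2l-1}.
\end{equation*}
Inserting this into~\eqref{eq:state}, we obtain
\begin{equation*}
w_l\doteq w_{l-1}+(a_l+a_l'-2a_la_l')\big(F_{a_l}(x)-w_{l-1}\big).
\end{equation*}
Hence $w_l\doteq w_{l-1}$ if $a_l=a_l'$, and $w_l\doteq F_{a_l}(x)$ if $a_l\ne a_l'$. The same holds with primed and unprimed quantities interchanged.

As $\alpha_0\ne\alpha_0'$, there is a last index $l$ with $a_l\ne a_l'$. For this index,
\begin{equation*}
w_n-w_n'\doteq
\begin{cases}
F_1(x)-F_0(x'),&a_l=1,\\
-\big(F_1(x')-F_0(x)\big),&a_l=0.
\end{cases}
\end{equation*}
It follows that $z\mapsto\gamma_\cA(z,h)$ is a translate, possibly reflected, of the representation count in~\eqref{eq:lists}. Summing over the good $h$ yields $T_\ell(\cA)\ge(1-\eps)\pi_{\ge\ell}$.

\subsection{The Largest Multiplicity}

Fix a nonzero $d\in G$ with $H$-component $h$. Since $\phi$ is injective, $\gamma_\cA(d)$ is the number of $\xi$ for which $\phi(\xi)-\phi(\xi')=d$ has a solution $\xi'$.

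If $h^{(0)}_1\ne0$, then $\alpha_0$ is determined. If $(h^{(i)}_1,h^{(i)}_4,h^{(i)}_5,h^{(i)}_6)\ne0$ for some $i\ge1$, then $\alpha_i$ takes at most two values, by Lemma~\ref{le:exchange}(b). In both cases, $\gamma_\cA(d)\le2\eps^5|\Xi|$.

In the remaining case, $\alpha_0=\alpha_0'$ and
\begin{equation}
(x-x')\alpha_0^2+h^{(0)}_3\alpha_0-h^{(0)}_4=0.\label{eq:alpha0}
\end{equation}
Suppose that a solution had $x=x'$ while $h_3^{(0)}=0$. Then $u_0=u_0'$. By induction on $i$, we would have $m_i=m_i'$ and hence, by Lemma~\ref{le:exchange}(b), $u_i=u_i'$. This would give $\xi=\xi'$, contradicting $d\ne0$. Thus~\eqref{eq:alpha0} is a nonzero polynomial equation in $\alpha_0$ for every value of $x-x'$ that occurs. There are fewer than $2s$ such values, so $\gamma_\cA(d)\le4s\eps^5|\Xi|\le8\eps^3|\Xi|$. We conclude that $\mu(\cA)\le\eps$. $\square$

\section{Proof of Proposition~\ref{pr:mod}}\label{ap:mod}

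We use two published results. First, for every prime $q$, the group $\Z_{q^2+q+1}$ has a subset of size $q+1$, called a Singer set, such that each nonzero element is a difference of exactly one ordered pair from it~\cite{Singer}. Second, the interval $[y-y^{0.525},y]$ contains a prime for all large $y$~\cite{BHP}.

A {\it run} of a finite set $\cE\subset\Z$ is a maximal interval contained in it. The number of runs, denoted by $r(\cE)$, equals $|\{e\in\cE:e+1\notin\cE\}|$ and also $|\{e\in\cE:e-1\notin\cE\}|$. The following lemma is a form of~\cite[Lemmas~2.1 and~2.2]{LLL}.

\begin{lemma}\label{le:runs}
Let $q$ be a prime and $v=q^2+q+1$. There is a Singer set with representatives $\cS\subseteq[0,v)$ such that, for every $n\ge1$, the set $\cB_n=\cS+v\cS+\dots+v^{n-1}\cS$ has the following property. The set of integers $\cE_n=\cB_n-\cB_n$ contains exactly one element of each residue class modulo $v^n$, and $r(\cE_n)\le(2v/3)^n$.
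\end{lemma}

{\it Proof:} Translate a Singer set by a uniformly random element of $\Z_v$, take representatives $\cS\subseteq[0,v)$, and let $\cD=\cS-\cS\subset(-v,v)$. Then $\cD$ contains exactly one element of each class modulo $v$. For $0<k<v$, the second entry of the unique pair with difference $k$ modulo $v$ is uniform, and $k\in\cD$ exactly when this entry is less than $v-k$. Since $0\in\cD$ and $\cD=-\cD$, we get $\Pr[k\in\cD]=1-|k|/v$ for $|k|<v$. The expected number of $k$ with $k,k+1\in\cD$ is therefore at least
\begin{equation*}
2\sum_{k=0}^{(v-1)/2}\left(1-\frac{2k+1}{v}\right)=\frac{v^2-1}{2v}\ge\frac v3 .
\end{equation*}
We can thus fix a translate with $r(\cD)\le2v/3$.

We have $\cE_n=\cD+v\cE_{n-1}$, with $\cE_0=\{0\}$, which gives the statement on residue classes by induction. For $d\in\cD$, write $d+1=d'+cv$ with $d'\in\cD$. Then $c\in\{-1,0,1\}$, and $c\ne0$ for exactly $r(\cD)$ values of $d$. If $e\in\cE_{n-1}$ and $d+ve+1=d'+v(e+c)$ is not in $\cE_n$, then $c\ne0$ and $e+c\notin\cE_{n-1}$. Hence $r(\cE_n)\le r(\cD)\,r(\cE_{n-1})$. $\square$

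\subsection{Definition of the Set}

Apply Lemma~\ref{le:runs} with $n=\lceil\log_{3/2}(1/\eps)\rceil$ and a prime $q\in[n/\eps,2n/\eps]$. Put $V=v^n$, $\cB=\cB_n$, and $\cE=\cE_n$. Then $V\ge1/\eps$, $\log V=O(\log^2(1/\eps))$, and $|\cB|^2\le(1+1/q)^nV\le e^\eps V$. Since $r(\cE)\le\eps V$, the set
\begin{equation*}
\cE^\circ=\{e\in\Z:e-1,\,e,\,e+1\in\cE\}
\end{equation*}
has at least $(1-2\eps)V$ elements.

Let $W=mV$ and $y=\sqrt{N/W}-1\ge W^{7/2}-1$. Choose a prime $q_0\in[y-y^{0.525},y]$ and put $b=q_0^2+q_0+1$. Then $q_0\ge1/\eps$ and
\begin{equation*}
\frac NW\ge b\ge\frac NW\big(1-O(W^{-3/2})\big)\ge\frac N{W+1}.
\end{equation*}
In other words, $\Delta=N-bW$ satisfies $0\le\Delta\le b$.

Let $\cS_0\subseteq[0,b)$ represent a Singer set modulo $b$, and put $\cF=\cS_0+b\cB\subseteq[0,bV)$. Represent the first coordinates of $\cA$ in $[0,m)$ and define
\begin{equation*}
\cA'=\{(f+bVa,\,h):f\in\cF,\ (a,h)\in\cA\}.
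\end{equation*}
Its first coordinates lie in $[0,N)$, so $|\cA'|=|\cS_0||\cB||\cA|$ as a subset of $\Z_N\times H$. This gives
\begin{equation*}
\lambda(\cA')\le(1+1/q_0)e^\eps\lambda(\cA)\le(1+3\eps)\lambda(\cA).
\end{equation*}

\subsection{The Histogram}

Let $R$ and $R'$ count the representations of an element of $\Z\times H$ as a difference in $\cA$ and in $\cA'$, respectively, with first coordinates subtracted as integers. For $0\le k<m$, we have $\gamma_\cA(k,h)=R(k,h)+R(k-m,h)$. In addition,
\begin{equation}
R'(bVk+z_0,h)\ge R(k,h)\quad\text{for }k\in\Z,\ z_0\in\cF-\cF.\label{eq:lift}
\end{equation}
For each $0\le i<b$, either $i$ or $i-b$ belongs to $\cS_0-\cS_0$. It follows that
\begin{equation}
[b(e-1),\,b(e+1))\subseteq\cF-\cF\quad\text{for }e\in\cE^\circ.\label{eq:cells}
\end{equation}
Consider the integers
\begin{equation}
z=b(Vk+e)+i,\quad 0\le k<m,\ e\in\cE^\circ,\ 0\le i<b.\label{eq:z}
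\end{equation}
We have $z-N=bV(k-m)+(be+i-\Delta)$. Both $be+i$ and $be+i-\Delta$ lie in the interval in~\eqref{eq:cells}. Hence~\eqref{eq:lift} gives
\begin{equation}
\gamma_{\cA'}(z,h)\ge R'(z,h)+R'(z-N,h)\ge\gamma_\cA(k,h).\label{eq:dom}
\end{equation}

Let us check that the integers in~\eqref{eq:z} are distinct modulo $N$. Every integer has a unique expression $b(Vk+e)+i$ with $k\in\Z$, $e\in\cE$, and $0\le i<b$, so they are distinct as integers. They all lie in $(-N,N)$, so it suffices to show that $z-N$ is never one of them. This holds because $be+i-\Delta$ lies in the interval in~\eqref{eq:cells} and $e-1,e\in\cE$, so that the unique expression of $z-N$ has $k-m<0$ in place of $k$.

By~\eqref{eq:dom}, each $(k,h)$ thus gives rise to $b|\cE^\circ|$ lags of $\cA'$ with at least the same multiplicity, and no lag is used twice. Therefore,
\begin{equation*}
T_\ell(\cA')\ge\frac{mb|\cE^\circ|}{N}T_\ell(\cA)\ge\frac{(1-2\eps)W}{W+1}T_\ell(\cA),
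\end{equation*}
which is at least $(1-3\eps)T_\ell(\cA)$. If $H$ is trivial, the lags just counted form at most $W\le N^{1/8}$ disjoint arcs of length $b$.

\subsection{The Largest Multiplicity}

Let $(z,h)\in\Z\times H$ be nonzero. If $z=bVk$, the $\cF$-parts of any representing pair coincide. Then $R'(z,h)=|\cF|R(k,h)\le\mu(\cA)|\cA'|$, because $R(k,h)=0$ for $|k|\ge m$ and $(k,h)$ is nonzero in $\Z_m\times H$ for $|k|<m$.

Otherwise, expand the residue of $z$ modulo $bV$ in the mixed radix $b,v,\dots,v$, and consider its lowest nonzero digit. The two members of a representing pair agree in all lower digits. In this position, their digits have a prescribed nonzero difference modulo the base, so the Singer property determines both. Hence $R'(z,h)\le|\cA'|/\min\{q,q_0\}\le\eps|\cA'|$.

Each residue modulo $N$ has at most two representatives in $(-N,N)$, so $\mu(\cA')\le2\max\{\eps,\mu(\cA)\}$. $\square$

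\section{Proof of Theorem~\ref{th:hist}}\label{ap:hist}

If $\pi_0=1$, we take the empty pattern. Otherwise, put $\eps=\eta^{10}$ and let $G$ be the group of Proposition~\ref{pr:seed}. Let $Y=(|G|V)^8$. We apply Proposition~\ref{pr:mod} to each of the six cyclic factors in turn, replacing their orders by six distinct primes in $[Y,2Y]$. The resulting group is cyclic, of order $m\le(2Y)^6$. Now
\begin{equation*}
8\log(mV)=O(\log^2(1/\eps))=O(c_1^2\log N),
\end{equation*}
which is at most $\log N$ if $c_1$ is small enough. A seventh application, with $H$ trivial, therefore produces a set $\cA\subseteq\Z_N$ with
\begin{equation}
\begin{gathered}
T_\ell(\cA)\ge\pi_{\ge\ell}-22\eps\quad\text{for all }\ell\ge1,\\
\lambda(\cA)\le\bar\pi+O(J\eps),\qquad \mu(\cA)\le2^7\eps .
\end{gathered}\label{eq:almost}
\end{equation}

If $g=0$, let $\cM=\cA$. If $g\ge1$, then $\pi_{\ge g}=1$. By the last assertion of Proposition~\ref{pr:mod}, the lags with $\gamma_\cA<g$ are contained in at most $N^{1/8}$ arcs of total length at most $22\eps N$. We cover these arcs as in~\cite[Lemma~2.3]{LLL}. Put $a=\lceil\sqrt{\eps N/g}\rceil$. Form $\cM$ by adding to $\cA$ the residues of $[0,ga)$ and, for each such arc $[z_1,z_2)$, the residues of the multiples of $a$ in $[z_1,z_2+ga)$. For $z\in[z_1,z_2)$, each of the $g$ multiples $y$ of $a$ in $[z,z+ga)$ gives a representation $z=y-(y-z)$. These representations are distinct modulo $N$ because $ga\le N$. This proves (i).

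Since $J$ and $1/\eps$ are $N^{o(1)}$, the number of added marks is at most
\begin{equation*}
ga+\frac{22\eps N}{a}+(g+1)N^{1/8}=O(\sqrt{J\eps N}).
\end{equation*}
As $|\cA|=O(\sqrt{JN})$, it follows that $\lambda(\cM)\le\bar\pi+O(J\sqrt\eps)$. Adding marks does not decrease any $T_\ell$, so~\eqref{eq:count} and~\eqref{eq:almost} give
\begin{align*}
&\sum_{\ell\ge1}|T_\ell(\cM)-\pi_{\ge\ell}|\\
&\quad=\lambda(\cM)-\bar\pi+2\sum_{\ell=1}^{J}\max\{\pi_{\ge\ell}-T_\ell(\cM),0\}\\
&\quad=O(J\sqrt\eps)=O(\eta^4).
\end{align*}
This proves (ii) for large $N$. Finally, each added mark raises a multiplicity by at most two. For $d\ne0$, we thus have
\begin{equation*}
\gamma_\cM(d)\le2^7\eps|\cA|+O(\sqrt{J\eps N})=O(\eta^{9/2}\sqrt N),
\end{equation*}
which proves (iii) for large $N$. $\square$

\section{Proof of Proposition~\ref{pr:var}}\label{ap:var}

For circular Gaussian variables, the covariance of $y_{t,a+d}y_{t,a}^*$ and $y_{t,b+d}y_{t,b}^*$ is $|\rho(a-b)|^2$. Applying Parseval's identity to~\eqref{eq:cap} and using~\eqref{eq:rhohat}, we find
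\begin{equation}
\tau\cV(\cM)=\sum_{d\in\Z_N}\frac1{\gamma(d)^2}\sum_{a,b\in\cM_d}|\rho(a-b)|^2 .
\end{equation}
The terms with $a=b$ add up to $\bar P^2S(\cM)$, and the other terms are nonnegative. For $e\ne0$, exactly $\gamma(e)^2$ triples $(d,a,b)$ have $a,b\in\cM_d$ and $a-b=e$, because such a triple amounts to two pairs of marks, $(a,b)$ and $(a+d,b+d)$, with difference $e$. The terms with $a\ne b$ hence contribute at most
\begin{equation*}
Q(\cM)^2\sum_{e\ne0}|\rho(e)|^2=Q(\cM)^2\kappa\bar P^2,
\end{equation*}
where we used Parseval's identity again. This proves~\eqref{eq:colored}.

For the second assertion, fix $i$ and perturb the white spectrum by adding $\theta e^{j2\pi di/N}/\gamma(d)$ to $\rho(d)$, where $\theta$ is real and small. Since $\gamma(-d)=\gamma(d)$, the perturbed spectrum is real and positive, and its $i$-th value is $\sigma^2+\theta S(\cM)$. The vector ${\bf y}_t=(y_{t,n})_{n\in\cM}$ has covariance matrix $\sigma^2{\bf I}+\theta{\bf D}$, where $[{\bf D}]_{a,b}=e^{j2\pi(a-b)i/N}/\gamma(a-b)$ and $\text{tr}\,{\bf D}=1$. The score at $\theta=0$ is
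\begin{equation*}
\sum_{t=1}^\tau\left(\frac{{\bf y}_t^H{\bf D}{\bf y}_t}{\sigma^4}-\frac1{\sigma^2}\right)=\frac{\tau}{\sigma^4}(\hat P_i-\sigma^2).
\end{equation*}
By~\eqref{eq:S}, its variance is $\tau S(\cM)/\sigma^4$. The Cram\'er--Rao bound for $P_i$ is therefore $S(\cM)^2\sigma^4/(\tau S(\cM))=\sigma^4S(\cM)/\tau$. $\square$

\section{Proofs of Theorem~\ref{th:main} and Corollary~\ref{cor:inverse}}\label{ap:main}

\subsection{Lower Bound}

Let $g=\lfloor\lambda\rfloor$. Every integer $\gamma\ge1$ satisfies $(\gamma-g)(\gamma-g-1)\ge0$, which is equivalent to
\begin{equation*}
\frac1\gamma\ge\frac{2g+1-\gamma}{g(g+1)} .
\end{equation*}
Summing over the lags and using $\sum_d\gamma(d)=\lambda N$ gives $S(\cM)\ge N\Phi(\lambda)$. Together with~\eqref{eq:colored}, this proves (a).

\subsection{Upper Bound}

Take $c_0=c_1/4$, so that $\delta=\eta^{1/4}$. We will find a circular sparse ruler $\cM^\star$ with $M$ marks that satisfies~\eqref{eq:upperS} and
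\begin{equation}
Q(\cM^\star)^2\le\delta N\Phi(\lambda)+2.\label{eq:Qbound}
\end{equation}
Then~\eqref{eq:upperV} follows from~\eqref{eq:colored} and $N\Phi(\lambda)\ge N^2/M^2$.

{\it Case 1: $\lambda\le1/\eta-1$.} Put $\lambda'=\lambda-\eta^3$, which is at least $1$ because $\lambda\ge1+2\delta$. Let $\pi$ be the distribution on $\{\lfloor\lambda'\rfloor,\lceil\lambda'\rceil\}$ with mean $\lambda'$, so that $\sum_\ell\pi_\ell/\ell=\Phi(\lambda')$. Theorem~\ref{th:hist} provides a circular sparse ruler $\cM$ with $\lambda-2\eta^3\le\lambda(\cM)\le\lambda$. This implies
\begin{equation*}
0\le M-|\cM|\le2\eta^3N/M\le2\eta^3\sqrt N .
\end{equation*}
Add arbitrary marks to obtain $\cM^\star$ with exactly $M$ marks. Since $1/\gamma=1-\sum_{\ell=2}^{\gamma}1/(\ell(\ell-1))$, Theorem~\ref{th:hist}(ii) yields
\begin{equation*}
\frac{S(\cM^\star)}N\le1-\sum_{\ell\ge2}\frac{T_\ell(\cM)}{\ell(\ell-1)}\le\Phi(\lambda')+\frac{\eta^3}2 .
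\end{equation*}
The slopes of $\Phi$ are at most $1/2$ in absolute value, so the right-hand side is at most $\Phi(\lambda)+\eta^3$. As $\Phi(\lambda)\ge1/\lambda\ge\eta$, we obtain~\eqref{eq:upperS}. By Theorem~\ref{th:hist}(iii), every nonzero lag has multiplicity at most $5\eta^3\sqrt N$ in $\cM^\star$. Thus $Q(\cM^\star)^2\le25\eta^6N\le\delta N\Phi(\lambda)$ for large $N$, which gives~\eqref{eq:Qbound}.

{\it Case 2: $\lambda>1/\eta-1$.} Here a random pattern suffices, as in~\cite[Sec.~6]{Kravitz}. Activate each coset independently with probability $M/N$. For $d\ne0$, the multiplicity $\gamma(d)$ is the sum over $a\in\Z_N$ of the indicators that $a$ and $a+d$ are both active, and its mean is $\lambda$. The indicator for $a$ shares a coset only with those for $a\pm d$. We can therefore split the indicators into three classes, each consisting of independent variables. By Bernstein's inequality, the sum over one class deviates from its mean by more than $\delta\lambda/6$ with probability at most $2\exp(-\delta^2\lambda/108)$. Since $\lambda\ge1/(2\eta)$, we have
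\begin{equation}
|\gamma(d)-\lambda|\le\delta\lambda/2\quad\text{for all }d\ne0,\label{eq:conc}
\end{equation}
except with probability at most $6N\exp(-\eta^{-1/2}/216)$. For large $N$, this is less than $1/(N+1)$. On the other hand, $M$ is a mode of the number of active cosets, so that number equals $M$ with probability at least $1/(N+1)$. Some pattern $\cM^\star$ with exactly $M$ marks therefore satisfies~\eqref{eq:conc}. Since also $\gamma(0)=M\ge\lambda$, it is a circular sparse ruler with
\begin{equation*}
S(\cM^\star)\le\frac{N}{(1-\delta/2)\lambda}\le(1+\delta)N\Phi(\lambda)
\end{equation*}
and $Q(\cM^\star)\le(2+\delta)/(2-\delta)\le\sqrt2$. This completes the proof of Theorem~\ref{th:main}. $\square$

\subsection{Proof of Corollary~\ref{cor:inverse}}

The proof of (a) applies to every circular sparse ruler, whatever its size. Since $\Phi$ is decreasing, it gives the lower bound on $M_\nu$.

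Let $M$ be the stated upper bound. If $M>N$, it suffices to note that $S(\Z_N)=1\le\nu N$. Suppose that $M\le N$. For $g<\lambda<g+1$,
\begin{equation*}
-\frac{\lambda\Phi'(\lambda)}{\Phi(\lambda)}=\frac{\lambda}{2g+1-\lambda}\ge\frac12,
\end{equation*}
so $\sqrt\lambda\,\Phi(\lambda)$ is nonincreasing. Hence $\Phi(M^2/N)\le\nu/(1+\delta)$, and~\eqref{eq:upperS} provides a circular sparse ruler with $M$ marks and $S\le\nu N$. $\square$

\end{document}
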